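\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\qed}{\hfill\IEEEQED}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\dft}{\operatorname{def}}

\begin{document}
\title{Optimality of the Slepian--Wolf Region in Three-Terminal Distributed Computing Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dichotomy theorems in distributed computing identify the functions for which the Slepian--Wolf region is optimal for every source in a class. This paper concerns the finer question of whether that region is optimal for one given function and one given source. We prove that, for any fixed number $L\ge3$ of terminals, no algorithm answers this question. This holds for symbol-wise functions and i.i.d.\ sources with strictly positive rational probabilities, where the finite alphabets are part of the input. In fact, the instances in which the Slepian--Wolf region is optimal are not recursively enumerable, so no sound and effective system of converse proofs covers all of them. The main tool is a converse argument that excludes arbitrarily small improvements without using conditional independence. We combine it with the known undecidability of subgroup tests. The case of two terminals remains open.
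\end{abstract}

\section{Introduction}

Suppose that $L$ terminals separately encode correlated sources for a decoder that wants a function of them. The decoder can always reproduce the sources first, so the Slepian--Wolf (SW) region \cite{SW} is achievable. K\"orner and Marton \cite{KM} showed that linear codes can do better for the modulo-sum, and Ahlswede and Han (AH) \cite{AH} combined the two methods. The first thing to ask about such a problem is therefore whether the SW region can be improved at all.

Han and Kobayashi \cite{HK} determined the functions of two terminals for which no improvement is possible for \emph{any} positive i.i.d.\ source. Kuzuoka and Watanabe \cite{KW15} treated the wider class of smooth sources. Watanabe \cite{W} solved the smooth-source problem for any number of terminals and improved the sufficient conditions of \cite{HK} for i.i.d.\ sources. When a function fails the condition of such a dichotomy theorem, one learns only that \emph{some} source admits an improvement.

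It is pointed out in \cite{W} that deciding the matter for a \emph{given} source is a harder problem, which was then open even for the binary modulo-sum. Sufficient conditions for optimality in modulo-sum problems are given in \cite[Problem 16.23]{CK} and \cite{NW}. Recently, Tsujino and Watanabe \cite{TW} settled the binary case: a simple inequality in the four source probabilities decides optimality, and when it fails, the AH scheme on long enough blocks gives an improvement. One may hope for a criterion of this kind for general functions, even where the rate region itself is out of reach.

We show that there is no such criterion for three or more terminals. Given the table of a symbol-wise function and the table of a positive rational distribution, it is undecidable whether the SW region is optimal (Theorem~\ref{thm:main}). The number of terminals is fixed, but the alphabet sizes are unbounded. There are two further consequences for three terminals.
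\begin{enumerate}
\item Every sound and effective proof system fails to prove the converse for some instance in which the SW region is optimal (Corollary~\ref{cor:proof}).
\item The block length that an AH scheme (Definition~\ref{def:AH}) needs in order to improve on the SW region has no computable bound (Corollary~\ref{cor:length}).
\end{enumerate}
We do not settle the case of two terminals. We also make no claim about the decidability of the source-independent classification of \cite{HK}.

Several undecidability results precede ours, including those for network coding \cite{Li}, quantum capacity \cite{QC}, and Gaussian network capacity \cite{GN}. The closest in method is \cite{QC}. It starts from the problem on finite permutations that arose in the refutation of the Aldous--Lyons conjecture \cite{BCLV,BCV}, and lets the block length supply the points that are permuted. It then recovers a matching of bits from near equality in an information bound for randomly sampled coordinates, by differentiating in the sampling density and using a fourth-order entropy estimate. Section~\ref{sec:und} and Lemma~\ref{lem:rigid} use the same strategy, for which we claim no novelty. We prove in full the version needed here.

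Showing that some rate is uncomputable would not answer our question, since it can be easy to test whether a quantity vanishes even when its value is hard to find. We need instances in which the SW region is \emph{exactly} optimal. Thus we must exclude codes that save an arbitrarily small rate on a sparse, source-dependent set of positions. The converses of \cite{HK,W} rest on conditional independence of the sources given the function value, which is not available here. Our main technical contribution is Theorem~\ref{thm:general}, which converts a threshold for a multi-letter entropy problem into exact optimality of the SW region. Its converse part starts from the informative structure of \cite{KW16,W}. It then locates the positions on which rate is saved by a resampling argument, borrowed from proofs of the spread lemma in combinatorics \cite{ALWZ,MNSZ}.

\subsection*{Organization of Paper}
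Section~\ref{sec:form} formulates the problem and states the main theorem, and Section~\ref{sec:over} outlines the proof. Section~\ref{sec:gen} proves the general reduction. Section~\ref{sec:und} applies it to subgroup tests. Technical lemmas are collected in the appendix.

\subsection*{Notations}
Logarithms are to base 2, $h$ is the binary entropy, $d_H$ is the Hamming distance, and $[n]=\{1,\dots,n\}$. Maps on an alphabet act on words letter by letter. For an array $w$, we write $w_E$ for its restriction to a set $E$ of coordinates. We write $w_{[p]}$ for its restriction to a fresh random set that contains each coordinate independently with probability $p$. Entropies involving $w_{[p]}$ are always conditioned on this set.

\section{Problem Formulation}\label{sec:form}

An \emph{instance} $(f,P)$ consists of a function $f$ and a strictly positive rational distribution $P$ on a product $\mathcal X_1\times\dots\times\mathcal X_L$ of finite sets. Let $X^T=(X_1^T,\dots,X_L^T)$ be i.i.d.\ with law $P$. Terminal $\ell$ sends a function $M_\ell$ of $X_\ell^T$, and the decoder estimates $V^T=f(X^T)$ from $M=(M_1,\dots,M_L)$.

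A tuple $(R_1,\dots,R_L)$ is achievable if there is a sequence of codes whose block error probability vanishes and whose message sets satisfy $\limsup_T T^{-1}\log|\mathcal M_\ell|\le R_\ell$. The set $\mathcal R(P|f)$ of achievable tuples contains
\[
\mathcal R_{\sf SW}(P)=\Big\{R:\ \sum_{\ell\in\mathcal I}R_\ell\ge H(X_{\mathcal I}|X_{\mathcal I^c})\ \text{ for all }\mathcal I\subseteq[L]\Big\}.
\]
Let $\OPT_L$ be the set of instances with $\mathcal R(P|f)=\mathcal R_{\sf SW}(P)$.

\begin{theorem}\label{thm:main}
For every $L\ge3$, the set $\OPT_L$ is not recursively enumerable. In particular, it is undecidable.
\end{theorem}

It suffices to treat $L=3$. Indeed, let each further terminal observe an independent uniform bit, and append these bits to the function value. Each such terminal needs rate 1, and fixing their observations turns a code for the new instance into a code for the old one. Hence optimality of the SW region is unchanged. From now on $L=3$.

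We use two known tools. The first is the informative structure argument \cite{KW16,W}.

\begin{lemma}\label{lem:inf}
Suppose that $f(\cdot,x_2,x_3)$ is injective for some $(x_2,x_3)$. Then every sequence of codes with vanishing error probability satisfies $H(X_1^T|M_1,X_2^T,X_3^T)=o(T)$. The same holds with the terminals permuted.
\end{lemma}
\begin{IEEEproof}
Replace the $t$th symbols of $X_2^T,X_3^T$ by $x_2,x_3$, encode the new words, and run the decoder with $M_1$. The modified source has density at most $1/\min P$ with respect to the true one. So the decoder's output reveals $X_{1,t}$ with an error probability that vanishes uniformly in $t$. Apply Fano's inequality and sum over $t$.
\end{IEEEproof}

The second is the following form of the scheme of \cite{AH}.

\begin{definition}[AH Scheme]\label{def:AH}
A \emph{$k$-letter AH scheme} consists of functions $U_\ell$ and $G_\ell$ of $X_\ell^k$, with the $G_\ell$ taking values in a common finite vector space over $\mathbb F_3$, such that $U=(U_1,U_2,U_3)$ and $G=G_1+G_2+G_3$ determine $f(X^k)$. It is \emph{improving} if
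\begin{equation}\label{eq:improving}
3H(G|U)<H(X^k|U).
\end{equation}
\end{definition}

If there is an improving scheme, then $(f,P)\notin\OPT_3$. To see this, convey $U$ over many blocks by SW coding. Then let each terminal apply to its sequence of $G_\ell$'s the same linear code, of rate slightly above $H(G|U)$. The sum of the three syndromes, together with $U$, yields $G$. The sum rate per block approaches $H(U)+3H(G|U)$, which is less than $H(X^k)$.

\section{An Overview of the Approach}\label{sec:over}

A code improves on the SW region only if it leaves the decoder uncertain about the source. In our instances, this is permitted only at positions where all three terminals see the same symbol $a$. Terminal 3 then also sees a random seed, and the function asks for partial information about $a$ selected by that seed.

At most other positions, only one terminal $\ell\in\{1,2\}$ sees $a$, and terminal 3 sees a projection $\pi_\ell a$. Terminal $\ell$ cannot tell these two situations apart. By Lemma~\ref{lem:inf}, the words that it fails to distinguish must be distinguishable through $\pi_\ell$. The decoder's uncertainty therefore lies, roughly, in a set of words on which both $\pi_1$ and $\pi_2$ are injective. We call such a set a matching. It is chosen without knowledge of the seeds.

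The partial information has two parts: the output of a prescribed channel, and a random hash of rate $\gamma$. We expect an improvement if some matching has equivocation rate above $\gamma$ under the channel, and none if all matchings stay below $\gamma$. The difficulty in the converse is that the set of uncertain positions may itself depend on the seeds. To control it, we attach to each symbol a long pad and lengthen the hash by the same amount. This forces most uncertain positions into a set that carries little information about the seeds.

Finally, we design a channel for which the best matchings are permutations of coordinates, and use it to test relations among those permutations.

\section{General Result}\label{sec:gen}

\begin{definition}[Matching Problem]
A \emph{matching problem} $\mathsf G$ consists of a finite alphabet $\mathcal B$; two maps $\pi_1,\pi_2$ on $\mathcal B$; a positive rational distribution on a finite seed set $\Omega$; a map $\zeta$ on $\mathcal B\times\Omega$; and a nonempty finite set $\mathcal Q$ of cost functions $c:\mathcal B\to[-1,1]\cap\mathbb Q$.

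For a random word $B\in\mathcal B^n$, its \emph{observation} is $Z=(\omega,\zeta(B,\omega))$, where $\omega\in\Omega^n$ is i.i.d.\ and independent of $B$. Its \emph{defect} is
\[
\dft(B)=H(B|\pi_1B)+H(B|\pi_2B)+\max_{c\in\mathcal Q}\Big(\sum_{i=1}^n\E c(B_i)\Big)^+ .
\]
\end{definition}

\begin{definition}[Feasible and Excluded Triples]
Let $\gamma,\epsilon>0$ be rational. The triple $(\mathsf G,\gamma,\epsilon)$ is \emph{feasible} if, for arbitrarily large $k$, there is a subset of $\mathcal B^k$ on which $\pi_1$ and $\pi_2$ are injective, and whose uniformly random element $B$ satisfies
\[
H(B|Z)\ge(\gamma+\epsilon)k,\qquad \E c(B_i)\le0\quad(i\in[k],\ c\in\mathcal Q).
\]
It is \emph{excluded} if there is $\lambda\ge0$ such that, for every $n$ and every random $B\in\mathcal B^n$,
\begin{equation}\label{eq:excluded}
H(B|Z)\le(\gamma-\epsilon)n+\lambda\dft(B).
\end{equation}
\end{definition}

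\begin{theorem}\label{thm:general}
From $(\mathsf G,\gamma,\epsilon)$ one can compute an integer $r_0$ and a sequence of three-terminal instances $(f_r,P_r)$, $r\ge r_0$, with the following properties.
\begin{enumerate}
\item If the triple is excluded, then $(f_r,P_r)\in\OPT_3$ for all sufficiently large $r$.
\item If the triple is feasible, then $(f_r,P_r)$ has an improving AH scheme for every $r\ge r_0$.
\end{enumerate}
\end{theorem}

We first describe the instances. For $r\ge4$, put
\[
n=r^5,\qquad \mathcal A=\{0,1\}^{r^6}\times\mathcal B^n,\qquad \rho=r^6+\lceil\gamma n\rceil,\qquad \theta=2^{-r},\qquad \eta=2^{-r^4}.
\]
For $a=(w,b)\in\mathcal A$, call $w$ the \emph{pad} and set $\pi_\ell a=(w,\pi_\ell b)$. Call $a$ \emph{typical} if $\sum_ic(b_i)\le n/r$ for all $c\in\mathcal Q$. Identify $\mathcal A$ with a set of binary vectors of length $\lceil\log|\mathcal A|\rceil$. A \emph{seed} is a pair $\sigma=(\omega,\mathsf H)$, where $\omega\in\Omega^n$ is i.i.d.\ and $\mathsf H$ is an independent uniform binary matrix with $\rho$ rows. Set
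\[
g_\sigma(a)=\begin{cases}(\zeta(b,\omega),\mathsf Ha)&\text{if $a$ is typical},\\ a&\text{otherwise.}\end{cases}
\]
Here and in the definition of $f_r$, the two cases have disjoint ranges.

To \emph{corrupt} a symbol of $\mathcal A$ means to keep it with probability $1-\eta$, and otherwise to replace it by a uniformly chosen different symbol. A blank symbol $\bot$ is unchanged by corruption. Let $A$ be uniform on $\mathcal A$, and let $A_1,A_2,A_3$ be independent corruptions of $A$. Independently, draw a seed $\sigma$ and a \emph{mode} $\mu\in\{0,1\}^2\times\{0,1,2\}$. The three \emph{principal} modes have probabilities
\[
\Pr(1,1,0)=\theta,\qquad \Pr(1,0,1)=\Pr(0,1,2)=(1-\theta-9\eta)/2,
\]
and each of the other nine has probability $\eta$. The source $P_r$ is the law of
\[
X_\ell=\begin{cases}A_\ell&\mu_\ell=1\\ \bot&\mu_\ell=0\end{cases}\quad(\ell=1,2),\qquad
X_3=\begin{cases}(0,A_3,\sigma)&\mu_3=0\\ (j,\pi_jA_3)&\mu_3=j\in\{1,2\}.\end{cases}
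\]
It is rational and strictly positive on the product of the three ranges. The function is
\[
f_r(x)=\begin{cases}(\sigma,g_\sigma(a))&\text{if }x=(a,a,(0,a,\sigma)),\\ x&\text{otherwise.}\end{cases}
\]
Unless stated otherwise, the constants in $O(\cdot)$ in this section are computable from $(\mathsf G,\gamma)$.

\subsection{Proof of Converse Part of Theorem~\ref{thm:general}}

Assume \eqref{eq:excluded}, fix a large $r$, and suppose that a tuple outside the SW region is achievable. A violated SW constraint gives $\liminf_T H(X^T|M)/T>0$. By Fano's inequality, $H(V^T|M)=o(T)$.

Let $\sigma=(\omega,\mathsf H)$ now denote the seeds at all $T$ positions. Those seen by terminal 3 are contained in $V^T$, and the others are independent of the source. Hence $H(X^T|M,V^T,\sigma)$ also grows linearly in $T$.

Let $Y^T$ be a conditionally independent copy of $X^T$ given $(M,V^T,\sigma)$. Let $\Delta$ be the set of positions where they differ, and put $d=\E|\Delta|$. Since $H(X^T|Y^T)$ grows linearly, so does $d$ (Lemma~\ref{lem:sparse}). We take $T$ so large that each $o(T)$ term below is at most $d/2$.

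At $t\in\Delta$, the two source symbols are $(a,a,(0,a,\sigma_t))$ and $(a',a',(0,a',\sigma_t))$, where $a\ne a'$ are typical and $g_{\sigma_t}(a)=g_{\sigma_t}(a')$. We drop the superscript $T$ and write $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$ for the words of the first two terminals. Then:
\begin{itemize}
\item $(X,Y,\sigma)$ and $(Y,X,\sigma)$ have the same law, and $X$ is independent of $\sigma$;
\item $X$ and $Y$ produce the same messages $M_1,M_2$;
\item $(X,Y_1)$ determines $Y$ and $\Delta$.
\end{itemize}
Given $A_1=a$, the hidden symbol $A$ is distributed as a corruption of $a$. So the channel from $X_1$ to $(X_2,X_3)$ is a corruption followed by a memoryless channel. Since $f_r(\cdot,\bot,x_3)$ is injective, Lemma~\ref{lem:inf} shows that a corruption $\tilde X_1$ of $X_1$ satisfies
\begin{equation}\label{eq:dec}
H(X_1|M_1,\tilde X_1)\le H(X_1|M_1,X_2,X_3)\le d/2 .
\end{equation}
The corresponding statements hold for terminal 2. Put $\Lambda=\log(|\mathcal A|/\eta)=r^6+O(n)$. This bounds every one-symbol log-likelihood ratio of the corruption channel on $\mathcal A$.

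\paragraph*{Step 1 (the hash)}
Given $(X,Y,\omega)$, the matrix at each position of $\Delta$ annihilates a known nonzero vector. Given only $(X,\omega)$, the matrices are uniform. Hence
\begin{equation}\label{eq:hash}
H(Y|X,\omega)\ge I(Y;\mathsf H|X,\omega)\ge\rho d .
\end{equation}

\paragraph*{Step 2 (locating the differences)}
We construct a random set $S\subseteq\Delta$ with
\begin{equation}\label{eq:core}
\E|\Delta\setminus S|=O(d/r),\qquad I(S;Y,\sigma|X)\le2r^4d,\qquad I(S;X,\sigma|Y)\le2r^4d .
\end{equation}
Let $E\subseteq[T]$ contain each position with probability $\eta$, independently of everything so far. Put $F=E\cup\Delta$. Then
\begin{equation}\label{eq:F}
I(F;Y,\sigma|X)\le\E D(P_{F|\Delta}\|P_E)=d\log(1/\eta)=r^4d .
\end{equation}
Draw $Y^*$ from the conditional law of $Y$ given $(X,F)$, using fresh randomness. Let $\Delta^*$ be the set where $Y^*$ differs from $X$. Since $(X,F,Y^*)$ has the law of $(X,F,Y)$, we have $\E|\Delta^*|=d$ and $\Delta^*\subseteq F$. In particular, $\Delta^*\setminus E\subseteq\Delta\cap\Delta^*$. Moreover, $Y_1^*$ has the same message and the same prior probability as $X_1$.

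Form $\tilde X_1$ by replacing each nonblank symbol of $X_1$ in $E$ by a uniformly chosen different symbol. This is a corruption of $X_1$. Let $\Gamma$ denote the corruption channel, and let $Q$ be the posterior law of $X_1$ given $(M_1,\tilde X_1)$. Then
\begin{align*}
H(Y_1^*|X,\tilde X_1)&\le\E\log\frac1{Q(Y_1^*|M_1,\tilde X_1)}
=H(X_1|M_1,\tilde X_1)+\E\log\frac{\Gamma(\tilde X_1|X_1)}{\Gamma(\tilde X_1|Y_1^*)}\\
&\le d+\Lambda\,\E|\Delta\cap\Delta^*| .
\end{align*}
In the last step, a position of $\Delta^*\cap E$ contributes at most zero, because its factor in the numerator is the smallest transition probability on $\mathcal A$. On the other hand, \eqref{eq:hash} and \eqref{eq:F} give
\[
H(Y_1^*|X,\tilde X_1)\ge H(Y_1^*|X,\tilde X_1,F)=H(Y|X,F)\ge(\rho-r^4)d .
\]
Both $\rho$ and $\Lambda$ equal $r^6+O(r^5)$, so $\E|\Delta\setminus\Delta^*|=O(d/r)$.

Construct $\Delta^{**}$ in the same way with $X$ and $Y$ exchanged, and let $S=\Delta\cap\Delta^*\cap\Delta^{**}$. By \eqref{eq:F},
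\[
I(S;Y,\sigma|X)\le I(\Delta^*;Y,\sigma|X)+H(S|\Delta^*)\le r^4d+d .
\]
The other information bound is symmetric. This proves \eqref{eq:core}.

\paragraph*{Step 3 (an approximate matching on $S$)}
Corrupt $Y_1$ and $Y_2$ with fresh randomness, using the same output for both at each position where they agree. Call the result $\tilde Y$, and set
\[
\Xi=(M_1,M_2,S,\tilde Y_{S^c}).
\]
Compare the law of $\tilde Y_{S^c}$ with the law obtained by treating $X$ in the same way. They differ only on $\Delta\setminus S$, and at each such position a single symbol is corrupted. Therefore
\begin{equation}\label{eq:outside}
I(Y;\tilde Y_{S^c}|X,\omega,S)\le\Lambda\,\E|\Delta\setminus S| .
\end{equation}
On $S$ the words $Y_1$ and $Y_2$ agree. Write their restriction as $(W,B)$, where $W$ lists the pads and $B\in\mathcal B^{n|S|}$. We claim that
\begin{equation}\label{eq:fd}
H(Y_\ell|\Xi,W,\pi_\ell B)\le2d\qquad(\ell=1,2).
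\end{equation}
Take $\ell=1$. Pass $\tilde Y_1$ through the memoryless channel mentioned before \eqref{eq:dec}, obtaining $O$ with $H(Y_1|M_1,O)\le d/2$. The part $O_{S^c}$ is generated from $\Xi$ with fresh randomness. Given $(Y,S)$, at each $t\in S$ we have $O_t=(\bot,(1,\pi_1Y_{1,t}))$ except with probability at most a constant times $\theta$. Since $\log|\mathcal X_2\times\mathcal X_3|$ is polynomial in $r$ and $\theta=2^{-r}$, Fano's inequality gives $H(O_S|S,W,\pi_1B)\le3d/2$ for large $r$. This proves \eqref{eq:fd}.

Let $Z'=(\omega_S,\zeta(B,\omega_S))$. Because $S\subseteq\Delta$, this is a function of $(X,\omega,S)$. By \eqref{eq:hash}, \eqref{eq:core}, \eqref{eq:outside} and \eqref{eq:fd},
\begin{align}
\rho d&\le2r^4d+\Lambda\,\E|\Delta\setminus S|+H(Y_1|\Xi,Z')\notag\\
&\le(2r^4+2)d+\Lambda\,\E|\Delta\setminus S|+r^6\E|S|+H(B|\Xi,W,Z').\label{eq:chain}
\end{align}

\paragraph*{Step 4 (making the seeds independent)}
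By \eqref{eq:core}, $I(\omega;Y,\Xi)=I(\omega;S|Y)\le2r^4d$. Apply Lemma~\ref{lem:marton} conditionally on $(Y,\Xi)$, and then the Cauchy--Schwarz inequality. This couples $\omega_S\in\Omega^{n|S|}$ with a conditionally i.i.d.\ array $\hat\omega$ such that
\[
\E d_H(\omega_S,\hat\omega)\le\sqrt{nd\cdot2r^4d}=nd\sqrt{2/r}.
\]
Let $Z=(\hat\omega,\zeta(B,\hat\omega))$. By Lemma~\ref{lem:sparse}, $H(Z|Z',S)=O(nd\,r^{-1/2}\log r)$.

For each value of $(\Xi,W)$, the variable $Z$ is an observation of $B$ with independent seeds. By \eqref{eq:fd} and typicality, the conditional laws of $B$ have average defect at most $4d+nd/r$. Thus \eqref{eq:excluded} yields
\[
H(B|\Xi,W,Z')\le(\gamma-\epsilon)n\,\E|S|+\lambda(4d+nd/r)+O(nd\,r^{-1/2}\log r).
\]
Substitute this into \eqref{eq:chain}. The terms in $r^6$ cancel, since $\E|S|+\E|\Delta\setminus S|=d$. Using \eqref{eq:core} and dividing by $nd$, we obtain
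\[
\epsilon\le O\big(\lambda/r+r^{-1/2}\log r\big).
\]
This is false for large $r$. \qed

\subsection{Proof of Achievability Part of Theorem~\ref{thm:general}}

\paragraph*{Step 1 (a code with large distance)}
Take $k$ and $B$ as in the definition of feasibility. Form a word $C\in\mathcal A^k$ from uniform pads and $n$ independent copies of $B$, where the $i$th copy supplies the $i$th letter of each of the $k$ symbols. Then $C$ is uniform on a set $\mathcal C_0$ on which $\pi_1$ and $\pi_2$ are injective. Within one symbol the $n$ letters are i.i.d. By Chebyshev's inequality, each symbol is therefore atypical with probability at most $|\mathcal Q|r^{-3}$.

Let $\sigma$ be $k$ independent seeds. Given $\sigma$ and all the $\zeta$-values, $C$ has entropy at least $k(r^6+(\gamma+\epsilon)n)$. Revealing the hashes costs at most $k\rho$. Revealing the atypical symbols and their positions costs $O(kr^3)$. Hence
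\[
H(C|\sigma,g_\sigma(C))\ge k(\epsilon r^5-O(r^3)).
\]
Join two words of $\mathcal C_0$ if their $\pi_1$-images or their $\pi_2$-images differ in at most $k/r^2$ positions. By injectivity, greedy coloring of this graph uses at most $2^{k+1}|\mathcal A|^{k/r^2}$ colors. Revealing the color thus costs $O(kr^4)$. So there is a computable $r_0\ge4$, \emph{independent of $k$}, such that for $r\ge r_0$ some color class $\mathcal C$ satisfies
\begin{equation}\label{eq:onebit}
H(C|\sigma,g_\sigma(C))\ge1\qquad\text{for $C$ uniform on $\mathcal C$.}
\end{equation}

\paragraph*{Step 2 (the scheme)}
Call terminal $\ell$ \emph{active} if it sees $A_\ell$ itself at all $k$ positions and the resulting word lies in $\mathcal C$. (For terminal 3, this requires $\mu_3=0$ throughout.) An inactive terminal sets $U_\ell=X_\ell^k$. An active terminal $\ell\in\{1,2\}$ sets $U_\ell=*$, and an active terminal 3 sets $U_3=(*,\sigma,g_\sigma(A_3^k))$.

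Let $e_\ell\in\mathbb F_3^{\mathcal C}$ be the unit vector of the word of terminal $\ell$ if it is active, and zero otherwise. Put $G=(e_1-e_3,e_2-e_3)$, which is a sum of three local terms. A nonzero difference $e_\ell-e_3$ determines both of its terms. So if $G\ne0$, then $(U,G)$ determines $X^k$. If $G=0$, then either no terminal is active and $U=X^k$, or all are active with the same word and $U_3$ gives $f_r(X^k)$. This is therefore an AH scheme.

\paragraph*{Step 3 (the rate)}
As in \cite{TW}, we compare two quantities that are exponentially small in $k$. Put $z=|\mathcal C|/|\mathcal A|^k$. With probability at least $z(\theta/2)^k$, all terminals are active with the same word. Given this event, the word is uniform on $\mathcal C$ and independent of the seeds. By \eqref{eq:onebit},
\begin{equation}\label{eq:gain}
H(X^k|U)\ge z(\theta/2)^k .
\end{equation}

Call a position \emph{regular} if its mode is principal and $A_1=A_2=A_3$. Suppose that at most $k/(2r^2)$ positions are irregular. Then all active terminals hold the same word, and $G$ can be found from $U$ as follows.
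\begin{itemize}
\item If all terminals or none are active, then $G=0$.
\item If terminal 3 is inactive and $\ell\in\{1,2\}$ is active, then $U_3$ shows the $\pi_\ell$-image of the word at every regular position.
\item If terminal 3 is active and $\ell\in\{1,2\}$ is inactive, then $U_\ell$ shows the word at every regular position.
\end{itemize}
In the last two cases, nearest-neighbor decoding in $\mathcal C$ recovers the word.

Positions are irregular independently, each with probability at most $12\eta$. By symmetry, the set of irregular positions is independent of each single word $A_\ell^k$. A wrong guess requires an active terminal, so its probability is at most
\[
\delta_k=3z\big(2(12\eta)^{1/(2r^2)}\big)^k .
\]
For fixed $r$ and large $k$, Fano's inequality and $z\ge|\mathcal A|^{-k}$ give
\[
H(G|U)\le h(\delta_k)+3\delta_k\log(|\mathcal C|+1)=O(k\delta_k),
\]
where the constant now depends on $r$. For $r\ge4$ we have $2(12\eta)^{1/(2r^2)}<\theta/2$. Comparison with \eqref{eq:gain} proves \eqref{eq:improving} for large $k$. \qed

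\section{Undecidability for Three Terminals}\label{sec:und}

A \emph{subgroup test} consists of a finitely generated free group $\mathsf F$, a finite set $\mathcal K\subset\mathsf F$, and a family $\mathcal D$ of subsets of $\mathcal K$. In an action of $\mathsf F$ on a nonempty finite set, a point $x$ \emph{passes} if $\{w\in\mathcal K:wx=x\}\in\mathcal D$. The \emph{value} of the test is the supremum, over finite actions, of the fraction of points that pass.

\begin{proposition}[{\cite[Theorems 7.3 and 7.4]{BCLV}, \cite{BCV}}]\label{prop:AL}
From a Turing machine one can compute a subgroup test with the following properties. If the machine halts, there is a finite action in which every point passes. Otherwise, the value is less than 1.
\end{proposition}

The tests of \cite{BCLV} draw one of finitely many pairs $(\mathcal K,\mathcal D)$ at random. Taking the conjunction of those drawn with positive probability gives the form stated here.

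\begin{theorem}\label{thm:test}
From a subgroup test one can compute a sequence of triples $(\mathsf G,\gamma,\epsilon)$ with the following properties.
\begin{enumerate}
\item If every point passes in some finite action, then all the triples are feasible.
\item If the value is less than 1, then at least one triple is excluded.
\end{enumerate}
\end{theorem}

Permutations enter through the next lemma, which is proved in the appendix. It concerns a sequence of random pairs, and $o(N)$ denotes a quantity whose ratio to $N$ tends to zero along the sequence.

\begin{lemma}\label{lem:rigid}
Let $u,v\in\{\pm1\}^N$ satisfy
\[
H(u|v)+H(v|u)=o(N),\qquad H(u|u_{[1/2]},v_{[1/2]})\ge N/4-o(N).
\]
Then $H(u)\ge N-o(N)$, and there is a random signed permutation matrix $\Psi$, jointly distributed with $(u,v)$, such that $I(\Psi;u,v)=o(N)$ and $\E d_H(v,\Psi u)=o(N)$.
\end{lemma}

\subsection{Construction}

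The triples are indexed by positive integers $\nu,m$ and a rational $\xi\in(0,1/4)$, where $\epsilon_\nu:=|\mathcal K|(5/8)^\nu<1$. We may assume that $\mathsf F$ has at least one generator.

Choose a list $w_1,\dots,w_{J_0}\in\mathsf F$ that begins with the identity followed by the generators, and that contains each element of $\mathcal K$ at least $\nu$ times. Choose also a set of \emph{triangles}, that is, triples $(a,b,c)$ of distinct indices with $w_c=w_aw_b$. We require each index after the generators to lie in a triangle with two smaller indices. To obtain such a list, spell out each word $\nu$ times, multiplying by one generator or inverse at a time. The identity is spelled as a generator times its inverse.

Call the indices in $[J_0]$ \emph{basic}. For each triangle, append two further consecutive indices $j,j'$. Let $J$ be the total number of indices. Choose dyadic rationals $1/2\ge q_1>\dots>q_{J_0}\ge1/4$, and put $p_i=q_i$ for basic $i$. For the appended indices, define recursively
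\[
q_i=p_{i-1}/2,\qquad p_j=q_jq_bq_c,\qquad p_{j'}=q_{j'}q_ap_j .
\]
Then
\begin{equation}\label{eq:order}
q_{i'}<p_i\quad\text{whenever } i'>i .
\end{equation}
Choose $\kappa\ge J$ and Boolean functions $s^1,\dots,s^J$ of a \emph{label} $s\in\{0,1\}^\kappa$ that are independent, with means $q_1,\dots,q_J$, when $s$ is uniform.

A letter of $\mathcal B$ is a tuple $(s,\beta,u,v)$, where $s$ is a label, $\beta\in\{0,1\}^J$, and $u,v\in\{\pm1\}^{J\times m}$ have rows $u^i,v^i$. The projections are $\pi_1=(s,u)$ and $\pi_2=(s,v)$. A letter determines $\alpha\in\{0,1\}^J$ by
\[
\alpha^i=s^i\ \ (i\text{ basic}),\qquad \alpha^j=s^js^bs^c,\qquad \alpha^{j'}=s^{j'}s^a\beta^j .
\]
The cost functions express the following linear conditions on the law of a letter.
\begin{itemize}
\item[(C1)] $\E\alpha^i=\E\beta^i=p_i$ for all $i$.
\item[(C2)] With probability one, $\beta^1=s^1$, and each triangle satisfies $\beta^j\le\beta^b$ and $\beta^{j'}\le\beta^a\beta^c$.
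\item[(C3)] With probability at least $1-\epsilon_\nu$, the set
$\{w\in\mathcal K:\ \beta^i=s^i\text{ for all basic $i$ with }w_i=w\}$ belongs to $\mathcal D$.
\end{itemize}
The observation has two parts, and all choices made by the seed are independent. The first part, $Z_0$, reveals each bit of $u$ and of $v$ with probability $1/2$. The second reveals each of the masked rows $\hat u^i=\alpha^iu^i$ and $\hat v^i=\beta^iv^i$ with probability $\xi$. Finally, put
\[
\gamma_0=\kappa+\frac m4\sum_{i=1}^J\big(1-p_i+(1-\xi)^2p_i\big),\qquad \gamma=\gamma_0-3J\xi,\qquad \epsilon=J\xi .
\]
For a word, the symbols $s,\alpha,\beta,u,v$ denote the whole arrays, and a subscript $x$ denotes a position.

\subsection{Proof of the First Part of Theorem~\ref{thm:test}}

Take an action on $[k]$ in which every point passes. Disjoint unions make $k$ arbitrarily large. For basic $i$, let $g_i$ be the permutation given by $w_i$. For each triangle, let $g_j=g_b$ and $g_{j'}=g_a$. Draw $s$ and $u$ uniformly and independently, and define, in increasing order of $i$,
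\[
\beta^i_{g_ix}=\alpha^i_x,\qquad v^i_{g_ix}=u^i_x .
\]
The resulting word $B$ is uniform on its support, and both projections are injective there.

Each $\alpha^i_x$ is a product of label bits with distinct superscripts, which gives (C1) at every position. Condition (C2) follows from $g_1={\rm id}$ and $g_c=g_ag_b$. For basic $i$, if $w_i$ fixes $x$, then $\beta^i_x=s^i_x$. Otherwise this equality has probability $q_i^2+(1-q_i)^2\le5/8$, independently over $i$. So, except with probability $\epsilon_\nu$, the set in (C3) is exactly $\{w\in\mathcal K:wx=x\}$. This gives (C3).

Given $s$, a bit of $u^i_x$ stays hidden with probability $1/4$ if $\alpha^i_x=0$, and with probability $(1-\xi)^2/4$ otherwise. Hence $H(B|s,Z)=(\gamma_0-\kappa)k$. Moreover, $Z$ is a function of $u$, the seeds, and the revealed entries of $\alpha$ and $\beta$. Thus $I(s;Z)\le2J\xi k$, and $H(B|Z)\ge(\gamma+\epsilon)k$. \qed

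\subsection{Proof of the Second Part of Theorem~\ref{thm:test}}

Fix $\nu$, and suppose that no triple with this $\nu$ is excluded. We show that the value of the test is at least $1-2\epsilon_\nu$. This suffices, because $\epsilon_\nu\to0$.

For each $(\xi,m)$, the failure of \eqref{eq:excluded} for a large enough $\lambda$ gives a length $n$ and a random $B\in\mathcal B^n$ with
\begin{equation}\label{eq:good}
H(B|Z)\ge(\gamma_0-4J\xi)n,\qquad \dft(B)\le n/m^2 .
\end{equation}
Put $N=nJm$ and $N_0=nm\sum_i(1-p_i)$. In Steps 1--3, $\xi$ is fixed and $m\to\infty$, so that $n=o(N)$.

\paragraph*{Step 1 (near equality in an entropy bound)}
For a function $C$ of $B$, write $e(C)=H(B|s,C,Z_0)$. Two applications of \eqref{eq:shearer} give
\begin{equation}\label{eq:quarter}
e(C)\le\tfrac14H(B|s,C)+\dft(B).
\end{equation}
We have $H(B|s)\le N+o(n)$. Counting the rows hidden by the masks and using (C1), we see that $H(B|s,\hat u)$, $H(B|s,\hat v)$ and $H(B|s,\hat u,\hat v)$ are each at most $N_0+o(n)$. Two more applications of \eqref{eq:shearer} give
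\begin{align*}
H(B|s,Z)&\le(1-\xi)^2e(\emptyset)+\xi(1-\xi)\big(e(\hat u)+e(\hat v)\big)+\xi^2e(\hat u,\hat v)\\
&\le\tfrac14\big(N_0+(1-\xi)^2(N-N_0)\big)+o(n)=(\gamma_0-\kappa)n+o(n).
\end{align*}
Compare this with \eqref{eq:good}. First, for large $m$,
\begin{equation}\label{eq:label}
H(s|Z_0)\ge H(s|Z)\ge(\kappa-5J\xi)n .
\end{equation}
Second, since $H(s|Z)\le\kappa n$, each of the four values of $e$ is within $o(N)$ of its upper bound. By \eqref{eq:quarter},
\begin{equation}\label{eq:tight}
H(B|s,Z_0)\ge N/4-o(N),\qquad H(B|s,\hat u,\hat v)\ge N_0-o(N).
\end{equation}

\paragraph*{Step 2 (a permutation that carries $\alpha$ to $\beta$)}
Since $H(s)=o(N)$, the pair $(u,v)$ satisfies the hypotheses of Lemma~\ref{lem:rigid}. Generate $\Psi$ from $(u,v)$ with fresh randomness, so that $I(\Psi;B,Z)=o(N)$. Let $\psi$ be its underlying permutation, so that $(\Psi u)_{\psi t}=\pm u_t$. For a bit position $t\in[N]$, write $\alpha_t,\beta_t$ for the masks of its row.

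The set on which $v$ and $\Psi u$ differ has entropy $o(N)$. Together with $(\Psi,\hat u,\hat v)$, it determines $u_t$ unless $\alpha_t=\beta_{\psi t}=0$. By \eqref{eq:tight}, the expected number of such $t$ is at least $N_0-o(N)$. But each of the sets $\{t:\alpha_t=0\}$ and $\{t:\beta_{\psi t}=0\}$ has expected size $N_0+o(N)$. Hence
\begin{equation}\label{eq:carry}
\E|\{t:\alpha_t\ne\beta_{\psi t}\}|=o(N).
\end{equation}

\paragraph*{Step 3 (removing the dependence on the labels)}
So far $\psi$ might reveal all of $s$. Draw $\Psi'$ from the conditional law of $\Psi$ given $Z_0$, using fresh randomness, and let $\psi'$ be its permutation. We claim that $\E d_H(\psi,\psi')=o(N)$.

Write $Z_0=(E,E',u_E,v_{E'})$. Count the $t\in E'$ for which $\psi^{-1}t$ and $\psi'^{-1}t$ are distinct elements of $E$ and $(\Psi u)_t\ne(\Psi'u)_t$. Each such $t$ is a discrepancy, visible in $Z_0$, between $v$ and one of $\Psi u,\Psi'u$. Since $(\Psi',Z_0)$ has the law of $(\Psi,Z_0)$, the expected count is $o(N)$.

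If $(E,E',u)$ were uniform and independent of $(\Psi,\Psi')$, the expected count would be $\E d_H(\psi,\psi')/16$. Now $I(\Psi,\Psi';Z_0)\le2I(\Psi;Z_0)=o(N)$ and $H(u)\ge N-o(N)$. So, given $(\Psi,\Psi')$, the array $(E,E',u_E)$ has average divergence $o(N)$ from its law in the uniform case, which is a product over $[N]$. Changing one coordinate of this array changes the count by at most 3. Lemma~\ref{lem:marton} now proves the claim.

Thus \eqref{eq:carry} holds for $\psi'$ as well. Grouping bits into rows turns $\psi'$ into an $m$-regular bipartite multigraph between two copies of $[J]\times[n]$. Decompose it into $m$ perfect matchings, and let $\chi$ be a uniformly chosen one. Since $\chi$ is generated from $Z_0$, \eqref{eq:label} and \eqref{eq:carry} give
\[
H(s|\chi)\ge(\kappa-5J\xi)n,\qquad \E|\{z\in[J]\times[n]:\alpha_z\ne\beta_{\chi z}\}|=o(n).
\]
Now let $\xi\to0$, with $m$ growing fast enough that the last quantity remains $o(n)$. By Lemma~\ref{lem:marton}, we may change the labels at $o(n)$ positions in expectation so that $s$ becomes \emph{uniform and independent of $\chi$}. After this change, the last bound still holds. Conditions (C1)--(C3), summed over the positions, also hold up to $o(n)$.

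\paragraph*{Step 4 (recovering an action)}
Write $\approx$ for equality outside a set of positions of expected size $o(n)$. We show by induction on $i$ that there is a permutation $g_i$ of $[n]$, determined by $\chi$, such that
\begin{equation}\label{eq:rows}
\chi(i,x)\approx(i,g_ix),\qquad\text{and hence}\qquad\beta^i_{g_ix}\approx\alpha^i_x .
\end{equation}
By the earlier cases, $\alpha^i_x$ agrees in this sense with a product of label bits whose conditional mean given $\chi$ is $p_i$. For $i'>i$, we have $\alpha^{i'}_x\le s^{i'}_x$, whose conditional mean is less than $p_i$ by \eqref{eq:order}. In expectation, only $o(n)$ elements of $\chi^{-1}(\{i\}\times[n])$ have first coordinate less than $i$. Since $\E\sum_x\beta^i_x=p_in+o(n)$, only $o(n)$ of them can have first coordinate greater than $i$. The remaining partial bijection extends to $g_i$, which proves \eqref{eq:rows}.

Next use (C2). A product of label bits exceeds any label bit that is not one of its factors with probability bounded away from zero. Therefore $\beta^1=s^1$ forces $g_1\approx{\rm id}$. For a triangle, and with $y=g_jx$,
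\[
\beta^j_y\approx s^j_xs^b_xs^c_x,\qquad \beta^{j'}_{g_{j'}y}\approx s^{j'}_ys^a_ys^j_xs^b_xs^c_x .
\]
Since $a,b,c$ are distinct, the inequalities in (C2) force $g_j\approx g_b$, $g_{j'}\approx g_a$ and $g_{j'}g_j\approx g_c$. Hence $g_c\approx g_ag_b$.

Let each generator of $\mathsf F$ act on $[n]$ by its permutation $g_i$. By induction along the list, $g_i$ agrees in the sense of $\approx$ with the action of $w_i$, for every basic $i$. As in the first part, the set in (C3) therefore differs from $\{w\in\mathcal K:wx=x\}$ at no more than $\epsilon_\nu n+o(n)$ positions in expectation. By (C3), the expected fraction of passing points is at least $1-2\epsilon_\nu-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Consequences}

Given a Turing machine, Proposition~\ref{prop:AL} and Theorems~\ref{thm:test} and \ref{thm:general} produce a computable list of three-terminal instances with two properties.
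\begin{itemize}
\item If the machine halts, every instance on the list has an improving AH scheme, and so none is in $\OPT_3$.
\item If the machine does not halt, some instance on the list is in $\OPT_3$.
\end{itemize}
If $\OPT_3$ were recursively enumerable, searching for a common element of $\OPT_3$ and the list would recognize the machines that do not halt. This is impossible. \qed

\begin{corollary}\label{cor:proof}
Consider any proof system with algorithmically checkable proofs that proves only true statements of the form ``$(f,P)\in\OPT_3$''. Some true statement of this form has no proof in the system.
\end{corollary}
\begin{IEEEproof}
Otherwise, listing all proofs would enumerate $\OPT_3$.
\end{IEEEproof}

\begin{corollary}\label{cor:length}
There is no total computable function $k(f,P)$ such that every three-terminal instance with an improving AH scheme has one with at most $k(f,P)$ letters.
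\end{corollary}
\begin{IEEEproof}
For each $k$ there are finitely many schemes, up to relabeling and linear isomorphism. Condition \eqref{eq:improving} compares rational combinations of logarithms of rationals, so it is decidable. A computable bound would thus make the existence of an improving scheme decidable. Searching the list above for an instance with no such scheme would again recognize the machines that do not halt.
\end{IEEEproof}

\section{Conclusion}

For three or more terminals, no algorithm decides from a symbol-wise function and a positive rational i.i.d.\ source whether computing the function is any cheaper than reproducing the source. Exact criteria such as that of \cite{TW} can therefore exist only for restricted families of such instances.

Our construction uses two terminals to enforce the two injectivity conditions, and a third to hold seeds that neither of them knows. With only two terminals, an encoder that holds some of the seeds can adapt its code to them, and our converse does not apply. Whether $\OPT_2$ is decidable remains open.

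\appendix

\subsection{Technical Lemmas}

If $E$ contains each coordinate independently with probability $p<1$, then every function $F$ of $E$ satisfies
\begin{equation}\label{eq:russo}
\frac{d}{dp}\E F(E)=\frac1{1-p}\E\sum_{x\notin E}\big(F(E\cup\{x\})-F(E)\big).
\end{equation}

\begin{lemma}\label{lem:sample}
For a random array $w$ and a random variable $C$, the first two derivatives of $p\mapsto H(w_{[p]}|C)$ are
\[
\frac1{1-p}\E\sum_{x\notin E}H(w_x|w_E,C),\qquad
-\frac1{(1-p)^2}\E\sum_{\substack{x,x'\notin E\\ x\ne x'}}I(w_x;w_{x'}|w_E,C).
\]
In particular, this function is concave and is at least $pH(w|C)$. If $w$ is a function of $B$, then
\begin{equation}\label{eq:shearer}
H(B|C,w_{[p]})\le(1-p)H(B|C)+pH(B|C,w).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Apply \eqref{eq:russo} twice. For \eqref{eq:shearer}, which is a form of Shearer's inequality, use $H(B|C,w_{[p]})=H(B|C)-H(w_{[p]}|C)$.
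\end{IEEEproof}

\begin{lemma}[Marton \cite{Marton}]\label{lem:marton}
If $Q$ is a product distribution on $N$ coordinates, then any distribution $P$ can be coupled with $Q$ so that the expected Hamming distance is at most $\sqrt{N\,D(P\|Q)}$.
\end{lemma}

\begin{lemma}\label{lem:sparse}
Let $A,A'$ be random words over $\mathcal Y$ with a common, possibly random, length whose mean is at most $N$. If $\E d_H(A,A')\le\delta N$ with $0<\delta\le1/2$, then $H(A|A')\le N(h(\delta)+\delta\log|\mathcal Y|)$.
\end{lemma}
\begin{IEEEproof}
Bound the entropy of the set of differing positions by its cross-entropy with the i.i.d.\ Bernoulli$(\delta)$ law. Then describe the letters on that set.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:rigid}}

\paragraph*{Step 1 (all small densities)}
Let $p,q\in[0,1/2]$. Raise both sampling densities to $1/2$ by independent additional sampling. By \eqref{eq:shearer} with $B=(u,v)$, this multiplies the equivocation by at most $1/(4(1-p)(1-q))$, up to $o(N)$. Hence, uniformly in $p$ and $q$,
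\[
H(u|u_{[p]},v_{[q]})\ge(1-p)(1-q)N-o(N).
\]
In particular, $H(u)$ and $H(v)$ are at least $N-o(N)$. Since $H(u|v_{[q]})\le(1-q)N+o(N)$, we also get
\begin{equation}\label{eq:small}
H(u_{[p]}|v_{[q]})\le p(1-q)N+o(N).
\end{equation}

\paragraph*{Step 2 (noisy samples)}
Let $w$ be obtained by flipping each bit of $u$ independently with probability $1/4$. Put
\[
\iota(a)=1-h\Big(\frac{1+a}2\Big)=\sum_{j\ge1}\frac{a^{2j}}{2j(2j-1)\ln2},\qquad \iota_0=\iota(1/2).
\]
We claim that, uniformly on $[0,1/2]^2$,
\begin{equation}\label{eq:bilinear}
\Phi(p,q):=H(w_{[p]},v_{[q]})=(p+q-\iota_0pq)N+o(N).
\end{equation}
For the lower bound, Lemma~\ref{lem:sample} gives $H(w_{[p]})\ge pN-o(N)$. It also gives $H(v_{[q]}|w_{[p]})\ge qH(v|w_{[p]})\ge q(H(v)-\iota_0pN)$, because $\iota_0$ is the capacity of the noise channel.

For the upper bound, the convexity of $y\mapsto h(\frac14+\frac12h^{-1}(y))$ \cite{WZ} gives $H(w_x|C')\le1-\iota_0+\iota_0H(u_x|C')$, where $C'=(u_{[\delta]},v_{[q]})$ and $0<\delta\le1/2$. By Lemma~\ref{lem:sample} and \eqref{eq:small},
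\[
\sum_xH(u_x|C')\le H(u_{[\delta]}|v_{[q]})/\delta\le(1-q)N+o(N)/\delta .
\]
Therefore $H(w_{[p]}|v_{[q]})\le\delta N+p(1-\iota_0q)N+o(N)/\delta$. Letting $\delta\to0$ slowly proves \eqref{eq:bilinear}.

\paragraph*{Step 3 (conditional covariances)}
Fix a small $\tau>0$. Choose $(p,q)$ uniformly in $[\tau^2,\tau]^2$, and let $C=(E,E',w_E,v_{E'})$ be the sample at these densities. A bar denotes the average over $(p,q,C)$. Sums run over $x,x'\notin E$ and $t,t'\notin E'$. Conditionally on $C$, define
\[
a_x=\E w_x,\quad b_t=\E v_t,\quad K_{xt}={\rm Cov}(u_x,v_t),\quad K^u_{xx'}={\rm Cov}(u_x,u_{x'}),\quad K^v_{tt'}={\rm Cov}(v_t,v_{t'}).
\]
Both $H(w|C)$ and $H(v|C)$ are at least $(1-2\tau)N-o(N)$. By subadditivity and $\iota(a)\ge a^2/2$,
\begin{equation}\label{eq:means}
\overline{\textstyle\sum_xa_x^2+\sum_tb_t^2}\le O(\tau)N+o(N).
\end{equation}
In each variable, $\Phi$ is concave and within $o(N)$ of an affine function on $[0,1/2]$. So on $[\tau^2,\tau]^2$ its first derivatives are within $o(N)$ of those of the bilinear function in \eqref{eq:bilinear}. Consequently, the averages of $-\partial_p^2\Phi$ and $-\partial_q^2\Phi$ are $o(N)$.

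By Pinsker's inequality, the mutual information of two signs is at least half their squared covariance. Also, ${\rm Cov}(w_x,w_{x'})=K^u_{xx'}/4$ for $x\ne x'$. Lemma~\ref{lem:sample} thus gives
\begin{equation}\label{eq:offdiag}
\overline{\textstyle\sum_{x\ne x'}(K^u_{xx'})^2+\sum_{t\ne t'}(K^v_{tt'})^2}=o(N).
\end{equation}
Write the joint covariance matrix as a Gram matrix, and apply the Cauchy--Schwarz inequality to weighted sums of the tensor squares of its vectors. For any weights $\lambda_x,\lambda'_t\in[0,1]$, this gives
\begin{equation}\label{eq:gram}
\sum_{x,t}\lambda_x\lambda'_tK_{xt}^2\le\Big(\sum_{x,x'}\lambda_x\lambda_{x'}(K^u_{xx'})^2\Big)^{1/2}\Big(\sum_{t,t'}\lambda'_t\lambda'_{t'}(K^v_{tt'})^2\Big)^{1/2}.
\end{equation}
Averaging, and using \eqref{eq:means} and \eqref{eq:offdiag}, we obtain
\begin{equation}\label{eq:bessel}
\overline{\textstyle\sum K_{xt}^2}\le N+o(N),\qquad
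\overline{\textstyle\sum(|a_x|+|b_t|)K_{xt}^2}\le O(\sqrt\tau)N+o(N).
\end{equation}

\paragraph*{Step 4 (most covariance lies in entries near $\pm1$)}
Choose a smooth function $\phi$ on $\mathbb R$ with $\phi\ge\iota$ on $[-1,1]$ and $\phi=\iota$ on $[-3/4,3/4]$. On $[-1,1]$, it is at most a constant times $\iota$. Put $\Theta(p,q)=\E\sum_t\phi(b_t)$. By Lemma~\ref{lem:sample} and the estimate for $\partial_q\Phi$,
\[
\E\sum_t\iota(b_t)=(1-q)(N-\partial_q\Phi)=(1-q)\iota_0pN+o(N).
\]
Using this at $p=\tau$ and at $p=\tau^2$ gives
\begin{equation}\label{eq:growth}
\overline{\partial_p\Theta}\ge(\iota_0-O(\tau))N-o(N).
\end{equation}

Revealing $w_x$ changes $b_t$ by $K_{xt}/(2(a_x+w_x))$, which has conditional mean zero. Note that $|a_x|\le1/2$. By Taylor's formula with integral remainder, the expected change in $\phi(b_t)$ is $K_{xt}^2$ times a Lipschitz function of $(a_x,b_t,K_{xt})$. When $a_x=b_t=0$, this change equals $\iota(K_{xt}/2)$. So in general it is at most $\iota(K_{xt}/2)+O((|a_x|+|b_t|)K_{xt}^2)$. By \eqref{eq:russo}, \eqref{eq:bessel} and \eqref{eq:growth},
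\[
\overline{\textstyle\sum\iota(K_{xt}/2)}\ge(\iota_0-O(\sqrt\tau))N-o(N).
\]
The power series of $\iota$ shows that $\iota(K/2)\le\iota_0K^2-c_0K^2(1-K^2)$ for $|K|\le1$, with an absolute constant $c_0>0$. Together with \eqref{eq:bessel}, this gives
\begin{equation}\label{eq:strong}
\overline{\textstyle\sum K_{xt}^2}\ge(1-O(\sqrt\tau))N-o(N),\qquad
\overline{\textstyle\sum K_{xt}^2(1-K_{xt}^2)}\le O(\sqrt\tau)N+o(N).
\end{equation}

\paragraph*{Step 5 (the permutation)}
Call $(x,t)$ \emph{strong} if $K_{xt}^2\ge1-\tau^{1/4}$. By \eqref{eq:strong}, the average number of strong pairs is at least $(1-O(\tau^{1/4}))N-o(N)$. In a strong pair, the squared conditional means of $u_x$ and $v_t$ are at most $\tau^{1/4}$. Hence $v_t={\rm sgn}(K_{xt})u_x$ with conditional probability at least $1-\tau^{1/4}$.

If two strong pairs $(x,t)$ and $(x',t)$ share $t$, then $|K^u_{xx'}|\ge1/2$ for small $\tau$. By \eqref{eq:offdiag}, on average only $o(N)$ indices $x$ have an off-diagonal entry this large. Taking their indicator as the weight in \eqref{eq:gram} shows that they lie in $o(N)$ strong pairs on average. The same argument applies to strong pairs that share $x$.

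After these pairs are removed, the strong pairs form a matching. Give each the sign of $K_{xt}$, and extend the matching to a signed permutation $\Psi$ determined by $(p,q,C)$. Then $I(\Psi;u,v)\le2\tau N$ and $\E d_H(v,\Psi u)\le O(\tau^{1/4})N+o(N)$. Letting $\tau\to0$ slowly completes the proof. \qed

\end{document}
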